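# Rough volatility at its zeros: minimax rates for the volatility density and the Hurst index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a latent volatility from $n$ returns on a fixed time interval. The volatility is an unknown smooth function, with simple zeros, of a fractional Brownian motion whose Hurst index $H$ lies in a known compact subset of $(0,1/2)$. The price has no drift or jumps, and the leverage correlation is unknown but bounded away from $\pm1$. We estimate $H$ and the occupation density of the volatility at the origin. On the event that this density is positive, both can be estimated at the rate $n^{-(1-H)/2}$. For $H$ this is polynomially faster than the rate $n^{-1/(4H+2)}$, which is minimax in the log-normal model. The estimators use negative powers of realized variances and have no bandwidth. Lower bounds, proved in the submodel without leverage, show that the rate is minimax in both problems. In that submodel we also show that zeros allow no improvement on $n^{-1/(4H+2)}$ when $H>1/2$.

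## 1. Introduction

**Problem formulation and background.** Suppose that we observe $S_{i/n}$, $i=0,\dots,n$, where
$$
S_t=\int_0^t\sigma_s\,dB_s,\qquad \sigma_t=\varphi(X_t). \tag{1.1}
$$
Here $B$ is a Brownian motion, $X$ is a fractional Brownian motion with Hurst index $H$, and $\varphi$ is a link function. If $B$ and $X$ are independent, the normalized returns are
$$
Y_i=\Big(n\int_{(i-1)/n}^{i/n}\sigma_t^2\,dt\Big)^{1/2}\eta_i
$$
with independent standard normal $\eta_i$. Thus the volatility is seen through multiplicative errors. We want to estimate $H$ and the value $f_0$ at the origin of the occupation density of $\sigma$ on $[0,1]$.

Our starting point is a result of Belomestny & Goldenshluger [3] on independent observations with multiplicative errors. With normal errors, a $\beta$-smooth density can be estimated only at a logarithmic rate away from zero; see also Van Es et al. [17]. At zero, however, the minimax rate is $(\ln n/n)^{\beta/(2\beta+1)}$. Stochastic volatility is the first motivating example in [3]. Does this phenomenon survive when the latent variables come from a single, strongly dependent volatility path? Can it be used to learn the dynamics of that path?

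The second question matters most for rough volatility, $H<1/2$ (Gatheral et al. [7]). Chong et al. [4] proved that $n^{-1/(4H+2)}$ is the minimax rate for $H$ when $\varphi$ is exponential, $H<3/4$, and there is no leverage. This extended results of Gloter & Hoffmann [9] and Rosenbaum [16] for $H>1/2$. The same rate is attained in a semiparametric model with leverage in [5]. In several models in use the link has zeros. Examples are the fractional Stein–Stein model [1] and Gaussian polynomial models of odd degree [2]. The procedures of [4, 5] make no special use of the zeros.

Occupation densities of latent volatility were studied by Li et al. [14]. For directly observed processes, Jacod [12] obtained the rate $n^{-1/4}$ for the local time of a diffusion. For additive functionals of fractional Brownian motion, the exponent $(1-H)/2$ appears in the central limit theorem of Hu et al. [11] when $H>1/3$. For $H<1/3$, derivatives of the local time enter the error (Jaramillo et al. [13]).

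**Main contributions.** Let $H$ lie in a known compact subset of $(0,1/2)$, let $\varphi$ be smooth with simple zeros, and let the leverage correlation be bounded away from $\pm1$. We construct estimators such that
$$
|\hat H-H|+|\hat f_0-f_0|=O_P\big(n^{-(1-H)/2}\big)\quad\text{on the event }\{f_0>0\}.
$$
They use neither the link nor the correlation. The event has positive probability whenever $\varphi$ has a zero, and probability one if $\varphi(0)=0$. Since
$$
\frac{1-H}{2}-\frac1{4H+2}=\frac{H(1-2H)}{4H+2},
$$
the rate for $H$ is polynomially faster than that of [4, 5] throughout the rough range.

The rate for $f_0$ equals $n^{-\beta/(2\beta+1)}$ with $\beta=(1-H)/(2H)$, the critical spatial smoothness of fractional local time. So the phenomenon of [3] survives, and it does so without a logarithmic factor.

We prove matching lower bounds for both problems in the submodel without leverage. In that submodel we also show that no estimator of $H$ improves on $n^{-1/(4H+2)}$ if $H>1/2$ or if $\varphi$ is bounded away from zero. Hence both roughness and zeros are needed for the gain.

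The threshold has a heuristic explanation. While $|\sigma_t|\approx x$, information about $H$ accumulates at speed $(n/x^2)^{1/(2H+1)}$. This is integrable at $x=0$ only if $H>1/2$. For $H<1/2$ the integral, cut off at the resolution $x=n^{-H}$, is of order $n^{1-H}$.

**Organization of the paper.** Section 2 gives the assumptions and two auxiliary bounds. Section 3 presents the estimators and the results on their accuracy. These results are proved in Section 4, and the auxiliary statements in Section 5.

## 2. Preliminaries

**The model.** Let $W,W'$ be independent two-sided Brownian motions, and let $\mathcal F_t$ be generated by their increments up to time $t$. In (1.1) we take
$$
B=\rho W+\sqrt{1-\rho^2}\,W',\qquad X_t=\int_{-\infty}^t\big[(t-b)^{H-1/2}-(-b)_+^{H-1/2}\big]dW_b .
$$
Thus $\operatorname{var}(X_t\mid\mathcal F_s)=(t-s)^{2H}/(2H)$ for $0\le s<t$.

Let $\mathcal Z$ be the zero set of $\varphi$, and put
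$$
\delta(x)=\min\{1,\operatorname{dist}(x,\mathcal Z)\},\qquad \delta_\varepsilon(x)=\varepsilon+\delta(x).
$$
Fix $A\ge1$, $\rho_0<1$ and $0<H_-<H_+<1/2$, and set
$$
J=\lceil 4/H_-\rceil,\qquad M=5J,\qquad K=2JM .
$$
We use the following conditions on the link.

**[L1]** The function $\varphi$ is continuously differentiable, $|\varphi'|\le A$, the set $\mathcal Z$ has at most $A$ points, and $|\varphi|\ge\delta/A$.

**[L2]** $|\varphi^{(k)}|\le A$ for $1\le k\le 2J+2$.

Under [L1], $|\varphi'|\ge1/A$ on $\mathcal Z$. Under both conditions, Rolle's theorem shows that the zeros are at least $A^{-2}$ apart. The Stein–Stein link $\varphi(x)=\sigma_0+\nu x$, $\nu\neq0$, satisfies both conditions for large $A$.

Let $\Theta$ be the set of $\theta=(H,\rho,\varphi)$ with $H\in[H_-,H_+]$, $|\rho|\le\rho_0$, and $\varphi$ satisfying [L1] and [L2].

We write $\gamma_v$ for the $N(0,v)$ density, $\|\cdot\|_k$ for the $L^k(P)$ norm, and $\|z\|$ for the supremum norm of a function $z$. In the upper bounds, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are uniform over $\Theta$. In the lower bounds they may depend on the fixed link and Hurst index.

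**The occupation density.** The local time $L_I(x)$ of $X$ on an interval $I$ is the $L^2$ limit of $\int_I\gamma_v(X_t-x)\,dt$ as $v\to0$; see [8]. The densities of $X_t$ and $(X_t,X_{t'})$, $t<t'$, are $O(t^{-H})$ and $O(t^{-H}(t'-t)^{-H})$. Hence, for $I=[t,t+\Delta]$,
$$
EL_I(x)\lesssim\Delta(t+\Delta)^{-H},\qquad EL_I^2(x)\lesssim\Delta^{2-H}(t+\Delta)^{-H}. \tag{2.1}
$$
With $L=L_{[0,1]}$, the occupation density of $\sigma$ at the origin is
$$
f_0=\sum_{x\in\mathcal Z}\frac{L(x)}{|\varphi'(x)|}.
$$

If $\mathcal Z\ne\emptyset$, then $Ef_0>0$. If $\varphi(0)=0$, then $f_0>0$ almost surely. Indeed, $P(L_{[0,t]}(0)>0)$ does not depend on $t$. So $\{L(0)>0\}$ coincides almost surely with a scale-invariant event, and the scaling flow of $X$ is ergodic.

**Two auxiliary bounds.** The following lemmas are used in both the upper and the lower bounds.

**Lemma 1.** *Let $N\sim N(0,s^2)$, $s>0$. Let $\xi$ be a centered Gaussian element of a separable Banach space, jointly Gaussian with $N$, with $E\|\xi\|\lesssim1$. Then, for every $k\ge1$ and every $g\ge0$,*
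$$
E[(1+\|\xi\|)^k\mid N]\lesssim(1+|N|/s)^k,\qquad E[(1+\|\xi\|)^kg(N)]\lesssim\min\Big\{\sup g,\ s^{-1}\!\int g\Big\}.
$$

In particular, under [L1], for $t,\varepsilon\in(0,1]$ and fixed $k'>1$,
$$
E\big[(1+\|\xi\|)^k\delta_\varepsilon(X_t)^{-k'}\big]\lesssim t^{-H}\varepsilon^{1-k'}. \tag{2.2}
$$

**Lemma 2.** *Let [L1] hold, let $H$ lie in a compact subset of $(0,1)$, and put $X^\circ_a=\int_0^a(a-b)^{H-1/2}dW_b$. For $\varepsilon\in(0,1]$, $x\in\mathbb R$, $z\in C[0,M]$ and $l=1,\dots,M$, define*
$$
Q_l=\int_{l-1}^l\varphi^2\big(x+\varepsilon(z_a+X_a^\circ)\big)da,\qquad R_l=\int_{l-1}^l\varphi\big(x+\varepsilon(z_a+X_a^\circ)\big)dB_a .
$$
*Then $\|Q_l^{-1/2}\|_k\lesssim(1+\|z\|)/\delta_\varepsilon(x)$ for every $k$. If $|\rho|\le\rho_0$ and $k<M$, the same bound holds for $\|\,|R|^{-1}\|_k$, where $R=(R_1,\dots,R_M)$.*

## 3. Estimation at the zeros of volatility

### 3.1. Construction of estimators

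For $m=1,\dots,2J$ and $p=1,2$ put
$$
V_{i,m}=\frac nm\sum_{l=1}^M\big(S_{(i+lm)/n}-S_{(i+(l-1)m)/n}\big)^2,\qquad T_{p,m}=\frac1n\sum_{i=1}^{n-K}V_{i,m}^{-p/2}.
$$
Let $\varepsilon_m=(m/n)^H$, and let $\kappa=E|\eta|^{-1}$ for $\eta\sim N(0,I_M)$.

The negative powers emphasize the times at which $|\sigma_t|$ is small. As a result, $T_{2,m}$ grows like $1/\varepsilon_m$, which identifies $H$. The statistic $T_{1,m}$ behaves like $2\kappa f_0\ln(1/\varepsilon_m)$, and the coefficient $2\kappa$ depends on neither $\rho$ nor $\varphi$.

Both approximations have corrections of the form $\varepsilon_m^j$ and $\varepsilon_m^j\ln\varepsilon_m$ with unknown random coefficients. To remove them, define weights $\lambda_m(h)$, $h>0$, by
$$
\sum_{m=1}^{2J}\lambda_m(h)m^{jh}=0,\qquad\sum_{m=1}^{2J}\lambda_m(h)m^{jh}\ln m=\mathbf 1\{j=0\},\qquad j=0,\dots,J-1. \tag{3.1}
$$
A nonzero function $\sum_{j<J}(a_j+b_jx)e^{jhx}$ has at most $2J-1$ real zeros. Hence (3.1) has a unique solution, and it is smooth in $h$. This is a form of Richardson extrapolation. Several window lengths are also combined in [5], to remove a different bias.

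Let $\tilde H$ be the projection of $\log_2(T_{2,1}/T_{2,2})$ on $[H_-,H_+]$, and put
$$
\Psi(h)=\sum_m\lambda_m(h)\,m^h\,T_{2,m}/T_{2,1}.
$$
We define $\hat H$ as the smallest minimizer of $|\Psi|$ over $\{h\in[H_-,H_+]:|h-\tilde H|\le1/\ln n\}$, and
$$
\hat f_0=-\frac1{2\kappa\hat H}\sum_m\lambda_m(\hat H)\,T_{1,m}.
$$
The only inputs besides the data are $H_-$ and $H_+$.

### 3.2. Bounds on the risk

We first describe the behavior of the statistics $T_{p,m}$.

**Theorem 1.** *There are constants $c_\theta\asymp1$ such that, uniformly over $\theta\in\Theta$ and $m\le2J$, for large $n$,*
$$
\Big\|\varepsilon_mT_{2,m}-c_\theta\sum_{x\in\mathcal Z}\frac{L(x)}{\varphi'(x)^2}\Big\|_2+\big\|T_{1,m}-T_{1,1}+2\kappa Hf_0\ln m\big\|_2\lesssim n^{-H/20}, \tag{3.2}
$$
$$
\Big\|\sum_m\lambda_m(H)\varepsilon_mT_{2,m}\Big\|_2+\Big\|\sum_m\lambda_m(H)T_{1,m}+2\kappa Hf_0\Big\|_2\lesssim n^{-(1-H)/2}. \tag{3.3}
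$$

This yields the upper bound.

**Theorem 2.** *For every $f_->0$,*
$$
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}P_\theta\Big(|\hat H-H|+|\hat f_0-f_0|>Cn^{-(1-H)/2},\ f_0\ge f_-\Big)=0 .
$$

**Remark 1.**

(i) Let $\varphi$ be any $C^\infty$ function with only simple zeros, for instance a polynomial without multiple real roots. On each compact interval it agrees with a link satisfying [L1] and [L2] for some $A$. The estimators do not depend on $A$. By localization, their errors are therefore $O_P(n^{-(1-H)/2})$ on $\{f_0>0\}$ for this link too.

(ii) The constants $J$ and $M$ are chosen to simplify the proof and are large. We make no claim about accuracy at moderate sample sizes.

Next we bound from below the error of any estimator of $H$.

**Theorem 3.** *Let $\rho=0$, let $\varphi$ satisfy [L1], and fix $H_0\in(0,1)$. Consider the model $\sigma_t=\varphi(\nu X_t)$ with $(H,\nu)$ in the set $\mathcal U_n=\{|H-H_0|\vee|\nu-1|\le1/\ln n\}$. Put*
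$$
\phi_n=\begin{cases}n^{-(1-H_0)/2},& H_0<1/2\text{ and }\mathcal Z\ne\emptyset,\\ n^{-1/(4H_0+2)},& H_0>1/2\text{ or }\mathcal Z=\emptyset.\end{cases}
$$
*In either case there is $C$ such that, for all $c\in(0,1)$,*
$$
\limsup_{n\to\infty}\ \sup_{\check H}\ \inf_{(H,\nu)\in\mathcal U_n}P_{H,\nu}\big(|\check H-H|\le c\,\phi_n\big)\le C\sqrt c,
$$
*where the supremum is over all estimators.*

For the density, the rate cannot be improved even when the model is completely known.

**Theorem 4.** *Let $\rho=0$, $H\in(0,1/2)$, and let $\varphi$ satisfy [L1] with $\mathcal Z\neq\emptyset$. There are $c,f_->0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\check f}P\big(|\check f-f_0|>c\,n^{-(1-H)/2},\ f_0\ge f_-\big)>0 ,
$$
*where the estimators $\check f$ may depend on $H$ and $\varphi$.*

**Remark 2.**

(i) If $\mathcal Z\neq\emptyset$ and $f_-$ is small, then $P(f_0\ge f_-)$ is bounded below on $\mathcal U_n$, by (2.1) and the Paley–Zygmund inequality. So Theorem 3 also excludes a faster rate on the event used in Theorem 2. In this sense $n^{-(1-H)/2}$ is the minimax rate in both problems.

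(ii) We do not treat the boundary case $H=1/2$ with zeros, and we do not derive limit distributions.

## 4. Proofs of main results

### 4.1. Proof of Theorem 1

$1^0$. Put $t_i=i/n$ and $L_i(x)=nL_{[t_i,t_{i+1}]}(x)$. Consider the four sequences
$$
\begin{aligned}
A_i^{(1)}&=\varepsilon_mV_{i,m}^{-1}-c_\theta\sum_{x\in\mathcal Z}\frac{L_i(x)}{\varphi'(x)^2},\\
A_i^{(2)}&=V_{i,m}^{-1/2}-V_{i,1}^{-1/2}+2\kappa H\ln m\sum_{x\in\mathcal Z}\frac{L_i(x)}{|\varphi'(x)|},\\
A_i^{(3)}&=\sum_m\lambda_m(H)\varepsilon_mV_{i,m}^{-1},\\
A_i^{(4)}&=\sum_m\lambda_m(H)V_{i,m}^{-1/2}+2\kappa H\sum_{x\in\mathcal Z}\frac{L_i(x)}{|\varphi'(x)|}.
\end{aligned}
$$
Each of the four variables in (3.2) and (3.3) equals $n^{-1}\sum_{i=1}^{n-K}A_i$ for one of these sequences, up to local time on the two end intervals. By (2.1), the latter is $O(n^{H-1})$ in $L^2$.

The variable $A_i$ is $\mathcal F_{t_{i+K}}$-measurable, and
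$$
E|A_i|^k\lesssim t_i^{-H}n^{(k-1)H},\qquad k\in\{8/7,\,2\}. \tag{4.1}
$$
For the local time terms this follows from (2.1) by interpolation. For the terms $\varepsilon_m^{p-1}V_{i,m}^{-p/2}$, apply Lemma 2 conditionally on $\mathcal F_{t_i}$, with $x=X_{t_i}$ and
$$
z_a=\varepsilon_m^{-1}E[X_{t_i+am/n}-X_{t_i}\mid\mathcal F_{t_i}],
$$
and then use (2.2).

$2^0$. For $0\le s<t=t_j\le1$ put
$$
\tau=t-s,\qquad r=n\tau,\qquad\mu(a)=E[X_{t+a}\mid\mathcal F_s],\qquad \mu=\mu(0),
$$
$$
\mathsf D=\tau^{1-H}\sup_{0\le a\le\tau}|\mu'(a)|,\qquad\Upsilon=\frac{(1+\mathsf D)^6}{\tau^H+\delta(\mu)}.
$$
Since $\operatorname{var}\mu^{(k)}(a)\lesssim\tau^{2H-2k}$ for $k=1,2$, we have $E\mathsf D\lesssim1$. Because $\delta$ is 1-Lipschitz,
$$
\tau^H+\delta(x)\le(\tau^H+\delta(x'))\,(1+|x-x'|/\tau^H)\quad\text{for all }x,x'. \tag{4.2}
$$
Taking $x=X_t$, $x'=\mu$ and using (2.2), we get
$$
E\Upsilon^8\lesssim t^{-H}\tau^{-7H}. \tag{4.3}
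$$
The main part of the argument is the next lemma, proved in Section 5.

**Lemma 3.** *There is a constant $r_0$ such that $|E[A_j\mid\mathcal F_s]|\lesssim\Upsilon e_r$ for $r\ge r_0$. Here $e_r=r^{-H/4}\ln r$ for $A^{(1)},A^{(2)}$, and $e_r=r^{3H/4-1}\ln r$ for $A^{(3)},A^{(4)}$.*

$3^0$. Let $j=i+K+r$ with $r\ge r_0$, and let $s=t_{i+K}$. By (4.1), (4.3) and Lemma 3,
$$
|EA_iA_j|\le\|A_i\|_{8/7}\,\big\|E[A_j\mid\mathcal F_s]\big\|_8\lesssim t_i^{-H}n^Hr^{-7H/8}e_r .
$$
For the remaining pairs we use (4.1) with $k=2$. Therefore
$$
E\Big(\frac1n\sum_iA_i\Big)^2\lesssim n^{H-1}\Big(1+\sum_{r_0\le r\le n}r^{-7H/8}e_r\Big).
$$
For the first two sequences the right side is $O(n^{-H/8}\ln n)$. For the last two the series converges, and the right side is $O(n^{H-1})$. ∎

### 4.2. Proof of Theorem 2

All $O_P$ statements below are uniform over $\Theta$ and refer to the event $\{f_0\ge f_-\}$. On this event $\sum_{\mathcal Z}L(x)/\varphi'(x)^2\ge f_-/A$. Theorem 1 then gives
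$$
T_{2,m}/T_{2,1}=m^{-H}+O_P(n^{-H/20}),\qquad\Psi(H)=O_P(n^{-(1-H)/2}).
$$
In particular, $H$ belongs to the interval defining $\hat H$ with probability tending to one.

The derivative $\Psi'$ is uniformly within $o_P(1)$ of the derivative of $h\mapsto\sum_m\lambda_m(h)m^{h-H}$. By (3.1), the latter derivative equals $1$ at $h=H$. So $\Psi'\ge1/2$ on the interval with probability tending to one, and then
$$
|\hat H-H|\le2|\Psi(\hat H)-\Psi(H)|\le4|\Psi(H)|.
$$

Finally, since $\sum_m\lambda_m(h)=0$ for all $h$,
$$
-2\kappa\hat H\hat f_0=\sum_m\lambda_m(H)T_{1,m}+\sum_m\big[\lambda_m(\hat H)-\lambda_m(H)\big](T_{1,m}-T_{1,1}).
$$
By (2.1) and (3.2), $f_0$ and $T_{1,m}-T_{1,1}$ are $O_P(1)$. By (3.3), the right side is therefore $-2\kappa Hf_0+O_P(n^{-(1-H)/2})$. ∎

### 4.3. Proof of Theorem 3

As in [9, 4], a change of $H$ is realized partly by changing the law of the latent path and partly by moving the path. The new feature is that the division between the two parts depends on the distance of the path from the zeros. We handle this random division by Gaussian integration by parts, a tool used in likelihood theory by Gobet [10].

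$1^0$. Choose an integer $j_*$ with $2^{j_*}\asymp n^{2H_0/(2H_0+1)}$. Let $j_0=0$ in the first case of the theorem and $j_0=j_*$ in the second. Put
$$
w_j=1+|j-j_0|,\qquad\varepsilon=n^{-H_0},\qquad\nu(H)=(n2^{-j_0})^{H-H_0}.
$$
Let $|H-H_0|\le1/\ln n$. By self-similarity, under $(H,\nu(H))$ the normalized returns, now indexed by $0\le i<n$, have the law of
$$
Y_i=Q_i^{1/2}\eta_i,\qquad Q_i=\int_i^{i+1}\varphi^2(\varepsilon Z_t)\,dt,\qquad Z=2^{-j_0(H-H_0)}X .
$$
We shall show that along this curve
$$
\|P_H-P_{H_0}\|_{TV}\lesssim|H-H_0|/\phi_n. \tag{4.4}
$$

This implies the theorem. Take $H_k=H_0+3kc\phi_n$ for $0\le k<\lceil c^{-1/2}\rceil$. The points $(H_k,\nu(H_k))$ lie in $\mathcal U_n$ for large $n$. The events $\{|\check H-H_k|\le c\phi_n\}$ are disjoint, so one of them has $P_{H_0}$-probability at most $\sqrt c$. By (4.4), its $P_{H_k}$-probability is $O(\sqrt c)$.

To prove (4.4), fix a measurable $\psi$ with $|\psi|\le1$ and a number $\vartheta>0$. Put
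$$
\Phi(Z)=E_\eta\,\psi\big(((Q_i+\vartheta)^{1/2}\eta_i)_i\big).
$$
This is a $C^1$ function on $L^2[0,n]$ with bounded gradient. The derivative of $Q_i$ in a direction $U$ is at most $2A\varepsilon(Q_i\int_i^{i+1}U^2)^{1/2}$ in absolute value. The scores for the variances of independent normal variables are orthogonal. Hence, for any random $U$,
$$
E|\Phi'(Z)[U]|\lesssim\mathcal N(U),\qquad\mathcal N^2(U):=E\sum_i\frac{\varepsilon^2}{Q_i}\int_i^{i+1}U_t^2\,dt. \tag{4.5}
$$
Let $\dot Z=\partial_HZ$. It suffices to prove $|E\Phi'(Z)[\dot Z]|\lesssim1/\phi_n$ uniformly in $\psi$ and $\vartheta$. We can then integrate in $H$ and let $\vartheta\to0$.

$2^0$. We have $Z_t=\int k_t\,dW$, where $k_t$ has Fourier transform $\mathsf m(\omega)(e^{i\omega t}-1)$ with
$$
\mathsf m(\omega)=2^{-j_0(H-H_0)}\Gamma(H+\tfrac12)(i\omega)^{-H-1/2},\qquad|\partial_H\mathsf m/\mathsf m|\lesssim1+\big|\ln(2^{j_0}|\omega|)\big|.
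$$
Let $\Lambda$ be the tent function of height one on $[0,1]$, and let $\Lambda_{jk}(t)=\Lambda(2^{-j}t-k)$. With $N=\lceil\log_2n\rceil$, the Faber–Schauder expansion on $[0,n]$ reads
$$
\dot Z=U_0+\sum_{j=1}^{N+1}\ \sum_{0\le k<n2^{-j}}d_{jk}\Lambda_{jk}.
$$
Here $U_0$ is $\dot Z$ minus its linear interpolation at the integers, $d_{N+1,0}=\dot Z_{2^N}$, and for $j\le N$
$$
d_{jk}=\dot Z_{(k+1/2)2^j}-\tfrac12\big(\dot Z_{k2^j}+\dot Z_{(k+1)2^j}\big).
$$
Plancherel's identity gives $Ed_{jk}^2\lesssim w_j^22^{2jH}$ and $EU_0^2(t)\lesssim w_0^2$.

Dividing the Fourier transform of $\Lambda_{jk}$ by $\mathsf m$, we obtain $e_{jk}\in L^2(\mathbb R)$ with $\langle k_t,e_{jk}\rangle=\Lambda_{jk}(t)$. The function $|\hat\Lambda(\omega)|^2|\omega|^{2H+1}\lesssim(1+|\omega|)^{2H-3}$ has a bounded periodization. Therefore, for $j\ge0$,
$$
\Big\|\sum_ka_ke_{jk}\Big\|_{L^2}^2\lesssim2^{-2jH}\sum_ka_k^2. \tag{4.6}
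$$

Fix $j\ge1$, and let $\partial_l$ denote the Malliavin derivative in the direction $e_{jl}$. Thus $\partial_lZ=\Lambda_{jl}$. After rescaling the frequency, Plancherel's identity gives
$$
\partial_ld_{jk}=\int e^{i\omega(k-l)}g_j(\omega)\,d\omega,\qquad|g_j(\omega)|\lesssim\frac{w_j+|\ln|\omega||}{1+\omega^2}.
$$
The periodization of $g_j$ has $L^2$ norm $O(w_j)$, so
$$
\sum_l\big[(\partial_ld_{jk})^2+(\partial_kd_{jl})^2\big]\lesssim w_j^2. \tag{4.7}
$$

$3^0$. Put $u_j=2^{j(H+1/2)}$. For $j\le j_*$ choose a smooth function $\chi_j$ with values in $[0,1]$. It equals one within distance $u_j$ of $\mathcal Z/\varepsilon$ and vanishes beyond distance $2u_j$. In particular, $\chi_j=0$ if $\mathcal Z=\emptyset$. For $j>j_*$ let $\chi_j=1$.

With $\chi_{jk}=\chi_j(Z_{k2^j})$, write
$$
\dot Z=U_0+\sum_{j\ge1}(U_j+U_j^*),\qquad U_j=\sum_k(1-\chi_{jk})d_{jk}\Lambda_{jk},\qquad U_j^*=\sum_k\chi_{jk}d_{jk}\Lambda_{jk}.
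$$
Define
$$
I_j=\begin{cases}n^{1-H}2^{j(H-1/2)},&j\le j_*,\ \mathcal Z\ne\emptyset,\\ n^{1-2H}2^{2jH},&j\le j_*,\ \mathcal Z=\emptyset,\\ n2^{-j},&j>j_*.\end{cases}
$$
We show that each term of level $j$ contributes $O(w_jI_j^{1/2})$.

Consider $U_j^*$, and put $a_k=\chi_{jk}d_{jk}$. Integration by parts and the variance formula for the Skorokhod integral [15, Section 1.3] give
$$
\big(E\Phi'(Z)[U_j^*]\big)^2\le E\Big\|\sum_ka_ke_{jk}\Big\|_{L^2}^2+E\sum_{k,l}\partial_la_k\,\partial_ka_l .
$$
Every $\Lambda_{jl}$ vanishes at every point $k2^j$, so $\partial_l\chi_{jk}=0$. By (4.6) and (4.7), the right side is at most a constant times
$$
\sum_kE\big[\chi_{jk}(2^{-2jH}d_{jk}^2+w_j^2)\big].
$$
For $j>j_*$ this is $O(w_j^2n2^{-j})$. For $j\le j_*$ it vanishes if $\mathcal Z=\emptyset$. Otherwise Lemma 1 bounds it by a constant times
$$
w_j^2\Big(1+\sum_{1\le k<n2^{-j}}u_j(k2^j)^{-H}\Big)\lesssim w_j^2I_j .
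$$

$4^0$. Consider $U_j$ for $j\le j_*$. By Lemma 2, applied conditionally on $\mathcal F_i$,
$$
\frac{\varepsilon^2}{Q_i}\le\Xi_i\Big(\varepsilon^2+\sum_{z\in\mathcal Z/\varepsilon}(1+|Z_i-z|)^{-2}\Big),
$$
where $E[\Xi_i^2\mid\mathcal F_i]\lesssim(1+\|\xi_i\|)^4$ for a Gaussian element $\xi_i$ as in Lemma 1. By the Cauchy–Schwarz inequality, the second bound of Lemma 1 with $N=Z_i$ remains valid with the extra factor $\Xi_i$. This already gives $\mathcal N^2(U_0)\lesssim w_0^2I_0$.

Now let $j\ge1$, $k2^j\le i<(k+1)2^j$ and $\chi_{jk}\ne1$. For each $z\in\mathcal Z/\varepsilon$, either $|Z_i-z|\ge u_j/2$ or $|Z_i-Z_{k2^j}|\ge u_j/2$. The indicator of the second event is at most
$$
16\cdot2^{-2j}\big(2^{-jH}|Z_i-Z_{k2^j}|\big)^4,
$$
and $2^{-2j}\le1/u_j$. Lemma 1 therefore yields
$$
E\big[(1-\chi_{jk})d_{jk}^2\,\varepsilon^2/Q_i\big]\lesssim w_j^22^{2jH}\Big(\varepsilon^2+\frac{\mathbf 1\{\mathcal Z\ne\emptyset\}}{(1+i)^Hu_j}\Big).
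$$
For $i=0$ the bound is immediate, since $Z_0=0$. Summing over $i$ and using $u_j\lesssim n^H$, we get $\mathcal N^2(U_j)\lesssim w_j^2I_j$.

$5^0$. By (4.5) and the last two steps,
$$
|E\Phi'(Z)[\dot Z]|\lesssim\sum_{j=0}^{N+1}w_jI_j^{1/2}.
$$
At $j=j_*$ all three expressions for $I_j$ are of order $n^{1/(2H_0+1)}$. In the first case of the theorem, $I_j$ decays geometrically from $I_0\asymp n^{1-H_0}$. In the second case it decays geometrically on both sides of $j_*$. In both cases the sum is $O(I_{j_0}^{1/2})=O(1/\phi_n)$, which proves (4.4). ∎

### 4.4. Proof of Theorem 4

$1^0$. We keep the notation of Section 4.3 with $H_0=H$, so that $Z=X$ and $\varepsilon=n^{-H}$. In this representation
$$
f_0=n^{H-1}\sum_{k<n}\ell_k,\qquad\ell_k=\sum_{x\in\mathcal Z}\frac{L_{[k,k+1]}(x/\varepsilon)}{|\varphi'(x)|}.
$$
By duality, (4.6) implies $\sum_k\langle g,e_{0k}\rangle^2\lesssim\|g\|_{L^2}^2$ for all $g$. Hence, for small $c_0>0$, the covariance of $Z$ dominates $c_0\sum_k\Lambda_{0k}\otimes\Lambda_{0k}$. We may therefore realize
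$$
Z=Z'+\sum_{k<n}\xi_k\Lambda_{0k},
$$
where the $\xi_k$ are independent $N(0,c_0)$ variables, independent of the continuous Gaussian process $Z'$.

Let $\mathcal G$ be generated by $Z'$ and the data. Given $Z'$, both $Q_k=Q_k(\xi_k)$ and $\ell_k$ depend on $\xi_k$ only. Given $\mathcal G$, the $\xi_k$ are thus independent, with densities proportional to
$$
\gamma_{c_0}(\xi)\,\gamma_{Q_k(\xi)}(Y_k). \tag{4.8}
$$
Let $(\xi_k',\ell_k')$ be a conditionally independent copy of $(\xi_k,\ell_k)$, and put
$$
v_k=E\big[\min\{1,|\ell_k-\ell_k'|\}^2\mid\mathcal G\big].
$$
Esseen's concentration inequality for sums of independent variables [6] states that, with an absolute constant $C$,
$$
\sup_yP\Big(\Big|\sum_k\ell_k-y\Big|\le b\ \Big|\ \mathcal G\Big)\le Cb\Big(\sum_kv_k\Big)^{-1/2},\qquad b\ge1. \tag{4.9}
$$

$2^0$. We claim that $Ev_k\gtrsim n^{-H}$ for $n/2\le k<n$ and large $n$. Fix $x_*\in\mathcal Z$, let $z=x_*/\varepsilon$, and put
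$$
\mathcal E_k=\{a\le Z'_t-z\le4a\ \text{ for all }t\in[k,k+1]\}.
$$
The density of $Z_k'=Z_k$ on $z+[2a,3a]$ is of order $n^{-H}$. Given such a value, the expected oscillation of $Z'$ on $[k,k+1]$ is bounded by Lemma 1. For large $n$ this bound does not depend on $a$. So we can fix $a\ge1$ for which $P(\mathcal E_k)\gtrsim n^{-H}$.

On $\mathcal E_k$, at each $t$ with $\Lambda_{0k}(t)\ge1/2$, the equation $Z_t=z$ is solved by a value of $\xi_k$ in $[-8a,-a]$. The definition of local time then gives
$$
E\big[\ell_k;\ \mathcal E_k,\ -9a\le\xi_k\le0\big]\gtrsim P(\mathcal E_k).
$$
Also $E\ell_k^2\lesssim n^{-H}$ by (2.1). On $\mathcal E_k\cap\{-9a\le\xi_k\le0\}$ we have $Q_k\lesssim\varepsilon^2$, so $|Y_k|\le\varepsilon$ has conditional probability bounded below. By the Cauchy–Schwarz inequality, for some $c_1>0$,
$$
P\big(\mathcal E_k,\ \ell_k\ge c_1,\ |Y_k|\le\varepsilon\big)\gtrsim n^{-H}.
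$$

On $\mathcal E_k$ we have $Q_k(\xi)\asymp\varepsilon^2$ for $\xi\in[0,1]$. We also have $Q_k(\xi)\gtrsim\varepsilon^2/(1+|\xi|)$ for all $\xi$, as one sees by integrating over $\{t:|\xi|\Lambda_{0k}(t)\le a/2\}$. By (4.8), $P(\xi_k'\in[0,1]\mid\mathcal G)$ is bounded below on $\mathcal E_k\cap\{|Y_k|\le\varepsilon\}$. For such $\xi_k'$ the path meets no zero, so $\ell_k'=0$. This proves the claim.

$3^0$. The variable $U=n^{H-1}\sum_kv_k$ satisfies $EU\gtrsim1$ and $U\le2E[f_0\mid\mathcal G]$. Moreover, $Ef_0^2<\infty$. Two applications of the Paley–Zygmund inequality give $c_2,c_3,f_->0$ such that
$$
P(U\ge c_2,\ f_0\ge f_-)\ge c_3 .
$$
Any estimator $\check f$ is $\mathcal G$-measurable. By (4.9) with $b=cn^{(1-H)/2}$,
$$
P\big(U\ge c_2,\ |\check f-f_0|\le cn^{-(1-H)/2}\big)\le Cc\,c_2^{-1/2}.
$$
It remains to choose $c$ so that the right side is below $c_3/2$. ∎

## 5. Proofs of auxiliary results

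### 5.1. Proof of Lemma 1

Write $\xi=\xi^\perp+cN/s$ with $\xi^\perp$ independent of $N$. Jensen's inequality gives $\|c\|\lesssim E\|\xi\|$ and $E\|\xi^\perp\|\le E\|\xi\|$. All moments of a Gaussian norm are controlled by its first moment, which proves the first bound. The second follows because $(1+|y|)^k\gamma_1(y)$ is bounded and integrable. ∎

### 5.2. Proof of Lemma 2

By [L1], $1/|\varphi(y)|\lesssim1+\sum_{x_*\in\mathcal Z}|y-x_*|^{-1}$. Hence
$$
E\big(\varepsilon/|\varphi(G)|\big)^{1/2}\lesssim1
$$
for every normal variable $G$ with variance $\gtrsim\varepsilon^2$, whatever its mean.

Write $\sigma(a)=\varphi(x+\varepsilon(z_a+X_a^\circ))$. For an integer $k$, divide $[l-1,l]$ into $8k$ equal intervals, and let $I_1,\dots,I_{4k}$ be the even-numbered ones. By Jensen's inequality,
$$
(\varepsilon^2/Q_l)^k\le\prod_{i=1}^{4k}\Big(\int_{I_i}\sigma^2/\varepsilon^2\Big)^{-1/4}\lesssim\prod_{i=1}^{4k}\int_{I_i}\big(\varepsilon/|\sigma(a_i)|\big)^{1/2}da_i .
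$$
Given $\mathcal F_{a_{i-1}}$, with $a_0=l-1$, the variable $X^\circ_{a_i}$ is normal with variance bounded below. Successive conditioning gives $E(\varepsilon^2/Q_l)^k\lesssim1$.

Next, $\varphi^2(x)\le2Q_l+2A^2\varepsilon^2\|z+X^\circ\|^2$. Therefore
$$
\delta_\varepsilon^2(x)/Q_l\lesssim1+(\varepsilon^2/Q_l)\big(1+\|z+X^\circ\|^2\big),
$$
and the first assertion follows.

Given $W$, the vector $R$ is normal with independent coordinates of variances $(1-\rho^2)Q_l$. So $P(|R|\le y\mid W)\lesssim(y/\min_lQ_l^{1/2})^M$. For $k<M$ this gives $E[|R|^{-k}\mid W]\lesssim\sum_lQ_l^{-k/2}$, which proves the second assertion. ∎

### 5.3. Proof of Lemma 3

All expectations in this proof are conditional on $\mathcal F_s$. Let $p\in\{1,2\}$, and put
$$
F(R)=|R|^{-p},\qquad q=r^{3/4},\qquad\alpha=r^{-H/4},\qquad\gamma_*=\gamma_{\tau^{2H}/2H}(x_*-\mu)\quad(x_*\in\mathcal Z).
$$
For $\varepsilon\in[\varepsilon_1,\varepsilon_{2J}]$ we have
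$$
\varepsilon\asymp\tau^H\alpha^4,\qquad q^H\varepsilon\asymp\tau^H\alpha. \tag{5.1}
$$
We take $r_0$ so large that $2J\max\{q,M\}\le r/4$, that $\varepsilon/\alpha<1/2$, and that the intervals $|x-x_*|\le\varepsilon/\alpha$ are disjoint.

The plan is to express the conditional mean of $V_{j,m}^{-p/2}$ through a single function of $\varepsilon_m$, and then to expand that function.

$1^0$. *Decomposition of the path.* Fix $m$, and let $\Delta=m/n$, $\varepsilon=\varepsilon_m$. Put $\tilde W_a=\Delta^{-1/2}(W_{t+\Delta a}-W_t)$, and define $\tilde B$ in the same way. With $k(a,b)=(a-b)^{H-1/2}-(-b)_+^{H-1/2}$, set
$$
\xi=\int_{-q}^0(-b)^{H-1/2}d\tilde W_b,\qquad Z(a)=\int_{-q}^ak(a,b)\,d\tilde W_b,
$$
$$
N=\varepsilon\int_{-\tau/\Delta}^{-q}(-b)^{H-1/2}d\tilde W_b,\qquad U(a)=\int_{-\tau/\Delta}^{-q}k(a,b)\,d\tilde W_b .
$$
Let $d(a)=(\mu(\Delta a)-\mu)/\varepsilon$ and $D=d+U$. For $0\le a\le M$,
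$$
X_t=\mu+N+\varepsilon\xi,\qquad X_{t+\Delta a}=X_t+\varepsilon\big(Z(a)+D(a)\big).
$$
The law of $(\xi,Z,\tilde B|_{[0,M]})$ does not depend on $m$, and this triple is independent of $(N,U)$. The variance of $N$ is
$$
v=v(\varepsilon)=(\tau^{2H}-q^{2H}\varepsilon^2)/(2H)\asymp\tau^{2H}.
$$

Since $H\le H_+<1/2$, the integral
$$
C_y(a)=\int_y^\infty\big[(b+a)^{H-1/2}-b^{H-1/2}\big]b^{H-1/2}db
$$
converges, and $\|C_y\|\lesssim y^{2H-1}$. Regression on $N$ gives
$$
D=d+U^\perp+\varepsilon\,(C_q-C_{\tau/\Delta})\,N/v, \tag{5.2}
$$
where $U^\perp$ is centered and independent of $N$.

The three terms of (5.2) have the following sizes. First, $\|d\|\lesssim r^{H-1}\mathsf D$. Second, $\|U^\perp\|$ is $O(q^{H-1})$ in every $L^k$, because $U(0)=0$ and $\operatorname{var}U'(a)\lesssim q^{2H-2}$. The last term is $O(q^{H-1}|N|/\tau^H)$.

$2^0$. *Basic estimates.* Let $N_x=x-\mu-\varepsilon\xi$ and
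$$
\pi(x)=\tau^{-H}(1+|x-\mu|/\tau^H)^{-3}.
$$
By (5.1), $\gamma_v(N_x)$ is $O(\pi(x))$ in every $L^k$. This remains true after multiplication by powers of $N_x/\tau^H$, and after applying $\tau^H\partial_x$ or $\tau^{2H}\partial_v$ any fixed number of times.

By (4.2), $\pi(x)\le\Upsilon\,(\tau^H+\delta(x))\,\pi_0(x)$ for a function $\pi_0$ with $\int\pi_0=2$ and $\pi_0\le\tau^{-H}$. It follows that $\pi(x_*)\le\Upsilon$ for $x_*\in\mathcal Z$, and
$$
\int\frac{\pi}{\delta_\varepsilon}\,dx\lesssim\Upsilon\ln r,\qquad\int_{\delta\ge b}\frac{\pi}{\delta_\varepsilon^{k}}\,dx\lesssim\Upsilon(\varepsilon+b)^{1-k}\quad(k\ge2,\ 0\le b\le1). \tag{5.3}
$$

Every term estimated below contains one derivative of $F$ of order at most $2J+1$. It is evaluated at a vector to which Lemma 2 applies conditionally on $\mathcal F_t$. The other factors have moments of all orders, by the Burkholder–Davis–Gundy inequality.

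Since $|\nabla^iF(R)|\lesssim|R|^{-p-i}$ and $2(2J+3)<M$, Hölder's inequality applies to each such term. The same bounds justify differentiation under the expectation: replace $F$ by $(|R|^2+\vartheta)^{-p/2}$ and let $\vartheta\to0$.

$3^0$. *Linearization in $D$.* Write $\mathcal I(g)$ for the vector $(\int_{l-1}^lg\,d\tilde B)_{l\le M}$, and put
$$
R=\mathcal I\big(\varphi(x+\varepsilon Z)\big),\qquad F'[D]=\varepsilon\,\nabla F(R)\cdot\mathcal I\big(\varphi'(x+\varepsilon Z)D\big).
$$
We have $V_{j,m}^{-p/2}=F(\mathcal I(\varphi(X_t+\varepsilon(Z+D))))$. First condition on $\mathcal F_t$. Then integrate out $N$, using $x=X_t$ as the variable of integration, so that $N=N_x$. Finally, expand to first order in $D$.

The conditional mean of the Taylor remainder is at most a constant times
$$
\varepsilon^2\|D\|^2\delta_\varepsilon(x)^{-p-2}\big(1+\|E[Z\mid\mathcal F_t]\|+\|D\|\big)^{p+2}.
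$$
In the linear term, $U^\perp$ contributes nothing, because it is centered and independent of the other variables. Using (5.2), (5.3) and $N\gamma_v(N)/v=-\gamma_v'(N)$, we obtain
$$
\varepsilon^{p-1}EV_{j,m}^{-p/2}=I(\varepsilon)+\mathcal R+O(\Upsilon q^{2H-2}), \tag{5.4}
$$
where
$$
I(\varepsilon)=\varepsilon^{p-1}\int G(x,\varepsilon)\,dx,\qquad G(x,\varepsilon)=E\big[\gamma_v(N_x)F(R)-\varepsilon\gamma_v'(N_x)F'[C_q]\big],
$$
$$
\mathcal R=\varepsilon^{p-1}\int E\big[\gamma_v(N_x)F'[d]+\varepsilon\gamma_v'(N_x)F'[C_{\tau/\Delta}]\big]dx .
$$
The function $I$ depends on $m$ only through its argument $\varepsilon$, which we may now treat as a continuous variable. Note also that $q^{2H-2}\le r^{H-1}\alpha$.

$4^0$. *Derivatives of $G$.* Let $\varepsilon\in[\varepsilon_1,\varepsilon_{2J}]$. By (5.1), the operator $\varepsilon^k\partial_\varepsilon^k$ applied to the Gaussian factor gains $\alpha^k$. Applied to $F(R)$, it gains $(\varepsilon/\delta_\varepsilon)^k$, because all $\varepsilon$-derivatives of $R$ have bounded moments.

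The second term of $G$ contains an explicit factor $\varepsilon^2$. Up to two derivatives may fall on it without gain. This is compensated by the relative size of that term, which is $O((\varepsilon/\tau^H)(\varepsilon/\delta_\varepsilon))$. Thus
$$
|\varepsilon^k\partial_\varepsilon^kG(x,\varepsilon)|\lesssim\pi(x)\,\delta_\varepsilon(x)^{-p}\big(\alpha+\varepsilon/\delta_\varepsilon(x)\big)^k,\qquad k\le J. \tag{5.5}
$$

Near a zero $x_*$ we rescale both variables. For $|y|\le1/\alpha$, $0<u\le\varepsilon_{2J}$ and $w$ near $1$, put
$$
g_*(y,u,w)=u^pw^{p-1}G(x_*+uy,uw).
$$
By homogeneity of $F$, the vector $R$ is replaced here by $\mathcal I(\varphi_u(y+wZ))$, where
$$
\varphi_u(z)=u^{-1}\varphi(x_*+uz)=z\int_0^1\varphi'(x_*+buz)\,db .
$$
By Lemma 2, the reciprocal of its norm is $O(1/(1+|y|))$ in $L^k$ for $k<M$.

The derivatives of this vector in $w$ alone have bounded moments. Its derivatives of order $i\ge1$ in $u$ are $O((1+|y|)^{i+1})=O(\alpha^{-2i})$ in every $L^k$, while $\varepsilon_{2J}\lesssim\alpha^4$.

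The Gaussian factor becomes $\gamma_{v(uw)}(x_*-\mu+u(y-w\xi))$. It is $O(\Upsilon)$ in every $L^k$, and each application of $\varepsilon_{2J}\partial_u$ gains $\alpha$. The second term of $G$ carries the further factor $u/\tau^H\lesssim\alpha$, which vanishes at $u=0$. Consequently $g_*$ extends to $u=0$, and
$$
\varepsilon_{2J}^i\,|\partial_u^i\partial_w^kg_*(y,u,1)|\lesssim\Upsilon\alpha^i(1+|y|)^{-p},\qquad i,k\le J. \tag{5.6}
$$
With $\eta=\mathcal I(1)$ and $\zeta=\mathcal I(Z)$, its value at $u=0$ is
$$
g_*(y,0,w)=\gamma_*\,|\varphi'(x_*)|^{-p}\,w^{p-1}E|y\eta+w\zeta|^{-p}. \tag{5.7}
$$
Lemma 2 for $\varphi(x)=x$, together with homogeneity, gives
$$
\big\||y\eta+w\zeta|^{-1}\big\|_k\lesssim(|y|+w)^{-1},\qquad w\ge0,\ k<M. \tag{5.8}
$$

$5^0$. *The term $\mathcal R$.* Both $\|d\|$ and $\varepsilon\|C_{\tau/\Delta}\|/\tau^H$ are $O(r^{H-1}(1+\mathsf D))$. By (5.3), applied without the factor $(1+\mathsf D)^6$ in $\Upsilon$, the region $\delta(x)>\varepsilon/\alpha$ contributes $O(\Upsilon r^{H-1}\alpha)$.

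Near $x_*$, substitute $x=x_*+\varepsilon y$. Keep the directions $d$ and $\varepsilon C_{\tau/\Delta}$ fixed, and replace the Gaussian factors and $\varphi_\varepsilon$ by their values at $u=0$. As in (5.6), this costs $O(\Upsilon r^{H-1}\alpha)$. There is no logarithm here, since $\nabla F$ supplies the integrable factor $(1+|y|)^{-p-1}$.

What remains is a linear combination of integrals
$$
\int_{-1/\alpha}^{1/\alpha}E\big[\nabla F(y\eta+\zeta)\cdot\mathcal I(D_0)\big]dy
$$
with deterministic $D_0$. Changing the sign of $(\tilde W,\tilde B)$ reverses $\eta$ and $\mathcal I(D_0)$ and preserves $\zeta$. So the integrand is odd in $y$, and these integrals vanish. Hence
$$
|\mathcal R|\lesssim\Upsilon r^{H-1}\alpha. \tag{5.9}
$$

$6^0$. *Expansion of $I$.* Let $k\in\{1,J\}$. Differentiate $I$ under the integral sign, and only then split the domain at $\delta(x)=\varepsilon/\alpha$. By (5.5) and (5.3),
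$$
\varepsilon^kI^{(k)}(\varepsilon)=\sum_{x_*\in\mathcal Z}\int_{-1/\alpha}^{1/\alpha}\partial_w^kg_*(y,\varepsilon,1)\,dy+O(\Upsilon\alpha^k\ln r).
$$
By (5.6) and Taylor's formula at $u=0$, the sum equals $P(\varepsilon)+O(\Upsilon\alpha^k\ln r)$ for a polynomial $P$ of degree less than $k$. By (5.7),
$$
P(0)=\Omega^{(k)}(1)\sum_{x_*}\gamma_*|\varphi'(x_*)|^{-p},\qquad\Omega(w)=\int_{|y|\le1/(\alpha w)}E|y\eta+\zeta|^{-p}dy .
$$
Differentiating the limits of integration gives
$$
\Omega'(w)=-\alpha^{p-1}w^{p-2}\psi(\alpha w),\qquad\psi(u)=E|\eta+u\zeta|^{-p}+E|\eta-u\zeta|^{-p}.
$$
By (5.8), $\psi$ has $J$ bounded derivatives on $[0,1]$. For $p=2$ it follows that $\Omega^{(k)}(1)=O(\alpha^k)$. For $p=1$ we have $\psi(0)=2\kappa$, so
$$
\Omega'(w)=-\frac{2\kappa}w-\alpha\int_0^1\psi'(b\alpha w)\,db,\qquad\Omega^{(k)}(1)=-2\kappa\,(\ln)^{(k)}(1)+O(\alpha^k).
$$
This is why the constant $\kappa$ does not involve the law of $\zeta$.

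Put
$$
\tilde I(\varepsilon)=I(\varepsilon)+\mathbf 1\{p=1\}\,2\kappa\ln\varepsilon\sum_{x_*}\frac{\gamma_*}{|\varphi'(x_*)|}.
$$
We have shown that, on $[\varepsilon_1,\varepsilon_{2J}]$, the function $\varepsilon^k\tilde I^{(k)}(\varepsilon)$ is within $O(\Upsilon\alpha^k\ln r)$ of a linear combination of $\varepsilon,\dots,\varepsilon^{k-1}$.

For $i<k$, the function $\varepsilon^k(\varepsilon^i\ln\varepsilon)^{(k)}$ is a nonzero multiple of $\varepsilon^i$. Subtract the corresponding combination from $\tilde I$ and apply Taylor's formula at $\varepsilon_1$. This gives coefficients $a_i,b_i$, independent of $m$, such that
$$
\tilde I(\varepsilon_m)=\sum_{i=0}^{k-1}a_i\varepsilon_m^i+\sum_{i=1}^{k-1}b_i\varepsilon_m^i\ln\varepsilon_m+O(\Upsilon\alpha^k\ln r),\qquad m\le2J. \tag{5.10}
$$

$7^0$. *Conclusion.* The local time terms satisfy
$$
EL_j(x_*)=n\int_0^{1/n}\gamma_{(\tau+a)^{2H}/2H}\big(x_*-\mu(a)\big)\,da=\gamma_*+O(\Upsilon/r). \tag{5.11}
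$$

Take $k=J$ in (5.10). By (3.1), the weights $\lambda_m(H)$ annihilate both sums, and $\sum_m\lambda_m(H)\ln\varepsilon_m=H$. Also $\alpha^J\le r^{-1}\le r^{H-1}\alpha=r^{3H/4-1}$. Together with (5.4), (5.9) and (5.11), this proves the lemma for $A^{(3)}$ and $A^{(4)}$.

Taking $k=1$ and $p=1$ in (5.10) proves it for $A^{(2)}$.

For $A^{(1)}$, let $p=2$. By (5.3) and (5.5)–(5.8),
$$
I(\varepsilon)=\sum_{x_*}\frac{\gamma_*}{\varphi'(x_*)^2}\int_{\mathbb R}E|y\eta+\zeta|^{-2}dy+O(\Upsilon\alpha).
$$
Define $c_\theta$ as the last integral with $q=\infty$ in the definition of $Z$. It is bounded above by (5.8), which also holds for $q=\infty$. It is bounded below because $E|y\eta+\zeta|^{-2}\ge1/E|y\eta+\zeta|^2$.

Passing to $q=\infty$ adds to $Z$ an independent process whose norm is $O(q^{H-1})$ in every $L^k$. By Lemma 2 and the mean value theorem, this changes the integrand by $O(q^{H-1}(1+|y|)^{-3})$. Since $q^{H-1}\le\alpha$, the bound for $A^{(1)}$ follows from (5.4), (5.9) and (5.11). ∎
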